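# How often the modified iterative method of dynamic programming can yield sensitive optimal policies

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the policies generated by the iterative method of Hordijk and Tijms, with factors $0<\alpha_n\le 1$, in finite Markov decision models. For any prescribed infinite set of iterations, we give a necessary and sufficient condition on $\{\alpha_n\}$ for these policies to be eventually Blackwell optimal in every model. For each $k\ge1$ we construct one deterministic model and initial function such that, whenever $\limsup n(1-\alpha_n)\le c$ with $c\ge1$, at most $n^{(c-1)/k+o(1)}$ of the first $n$ iterations yield a $k$-discount optimal policy. For $1<c\le k+1$ the exponent is best possible: a single sequence attains it in all models, for infinitely many $n$.

**1. Introduction.** A *model* consists of finitely many states $i$, finite action sets $A(i)$, rewards $r(i,a)$ and transition probabilities $p_{ij}(a)$. We abbreviate $\sum_jp_{ij}(a)v(j)$ to $p(i,a)v$, and write $g(i)$ for the maximal average return. Given an initial function $y_0$ and numbers $0<\alpha_n\le1$, the modified iterative method computes

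$$y_n(i)=\max_{a\in A(i)}\{r(i,a)+\alpha_n\,p(i,a)y_{n-1}\},\qquad n=1,2,\ldots.\tag{1}$$

Let $\Gamma_n$ be the set of stationary policies that attain the maximum in every state. Let $L_n$ and $U_n$ be the smallest and largest components of $y_n-\alpha_ny_{n-1}$. These two numbers enclose $g(i)$.

Extending work of Bather [1], Hordijk and Tijms [8] considered models with constant $g$ and sequences such that

(i) $\alpha_n<1$ for $n\ge2$; (ii) $\alpha_n\to1$; (iii) $\alpha_2\cdots\alpha_n\to0$; (iv) $\sum_{j=2}^n\alpha_n\cdots\alpha_j|\alpha_j-\alpha_{j-1}|\to0$.

They proved that $L_n$ and $U_n$ tend to $g$ and that the policies in $\Gamma_n$ are average optimal for large $n$. Their examples are $\alpha_n=1-n^{-b}$ with $1/2<b\le1$.

We ask how far the conclusion about policies can be strengthened. Let $V_\alpha(f)$ be the vector of $\alpha$-discounted returns of a stationary policy $f$, and let $V_\alpha$ be the maximal one. The policy is *$k$-discount optimal* (Veinott [11]) if $V_\alpha-V_\alpha(f)=o((1-\alpha)^k)$ as $\alpha\uparrow1$. It is *Blackwell optimal* [2] if $V_\alpha(f)=V_\alpha$ for all $\alpha$ near 1.

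In section 2 we find the exact condition under which the actions selected at a given set of iterations eventually satisfy the optimality equations up to order $k$, in every model. Conditions (ii)–(iv) turn out to be the case $k=0$ for the set of all iterations. The condition also shows that $\alpha_n=1-n^{-b}$ with $0<b<1$ eventually yields only Blackwell optimal policies, whatever the chain structure.

These sequences give slowly converging bounds. If one state pays 1 and leads to an absorbing state that pays nothing, then $U_n-L_n=1-\alpha_n$ for $y_0=0$ and $n\ge2$. So a gap of order $1/n$ requires $n(1-\alpha_n)$ to be bounded.

Our main result, in section 3, limits what such faster sequences can do. In one fixed model, with a fixed $y_0$, every sequence with $\limsup n(1-\alpha_n)\le c$, where $c\ge1$, yields a $k$-discount optimal policy at no more than $n^{(c-1)/k+o(1)}$ of the first $n$ iterations. For $c<k+1$ almost every iteration therefore fails, even if the factors are chosen with full knowledge of the model. In section 4 we show that the exponent cannot be lowered for $1<c\le k+1$. We also show that Blackwell optimality at a sparse set of iterations, fixed in advance, is compatible with a gap of order $1/n$ when $g$ is constant.

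The closest earlier work concerns the recursions with binomially weighted rewards that arise in higher order average optimality; see Sladký [10], Hordijk and Sladký [7] and van der Wal [12]. The last author relates them to (1). The change of variables (2) below and the comparison with a truncated Laurent series come from this line of work. For binomial weights, the sufficiency half of Theorem 1 should be regarded as known in substance.

Federgruen and Schweitzer [3] obtain sensitive optimal policies from several coupled iterations. Grand-Clément and Petrik [5] and Gaubert, Grand-Clément and Katz [4] use one discount factor that depends on the size of the data. The method (1) is a form of Halpern's iteration [6], for which Lee and Ryu [9] and Zurek and Chen [13] prove error bounds of order $1/n$. The lower bounds in [9] concern errors in the values, in models whose size grows with $n$. We know of no published necessary and sufficient condition like that of section 2, and no published bound on the number of successful iterations.

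**2. The actions selected at a given set of iterations.** All scalar sequences are taken to be zero at indices $n\le0$, unless stated otherwise. For such a sequence $s$, put
$$s^{(0)}=s,\qquad s^{(j+1)}_n=s^{(j)}_n-s^{(j)}_{n-1},\qquad s^{(-1)}_n=\sum_{t\le n}s_t .$$
We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\|\cdot\|$ is the maximum norm.

For $n\ge1$ let $m_n=(\alpha_1\cdots\alpha_n)^{-1}$ and $x_n=m_ny_n$, and let $x_0=y_0$. Then

$$x_n(i)=\max_a\{m_nr(i,a)+p(i,a)x_{n-1}\},\tag{2}$$

with the same maximizing actions as in (1). Note that $m^{(j)}_1=m_1\ge1$ for every $j$, and that $m_n^{(1)}=(1-\alpha_n)m_n$ for $n\ge2$.

A stationary Blackwell optimal policy exists, and for $\alpha$ near 1 we have $V_\alpha=\sum_{j\ge-1}(1-\alpha)^ju_j$ with $u_{-1}=g$ (see [2] and [11]). The vector $h=u_0$ is the maximal bias. Put

$$\Psi_\alpha(i,a)=r(i,a)+\alpha\,p(i,a)V_\alpha-V_\alpha(i)=\sum_{j\ge-1}(1-\alpha)^j\psi_j(i,a).$$

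With $u_{-2}=0$ and Kronecker's $\delta$, the coefficients are

$$\psi_j(i,a)=\delta_{j0}\,r(i,a)+p(i,a)(u_j-u_{j-1})-u_j(i).\tag{3}$$

Since $\Psi_\alpha\le0$, the first nonzero coefficient, if there is one, is negative. For the actions of a Blackwell optimal policy all coefficients vanish.

Call an action *$k$-conserving* if $\psi_j(i,a)=0$ for all $j\le k$. Call a stationary policy $k$-conserving if all its actions are. Let $P(f)$ be the transition matrix of $f$. The identity $V_\alpha(f)-V_\alpha=\sum_{t\ge0}\alpha^tP(f)^t\Psi_\alpha(f)$ gives
$$\|\Psi_\alpha(f)\|\le\|V_\alpha-V_\alpha(f)\|\le\|\Psi_\alpha(f)\|/(1-\alpha).$$
Hence

$$(k+1)\text{-conserving}\ \Rightarrow\ k\text{-discount optimal}\ \Rightarrow\ k\text{-conserving}.\tag{4}$$

A model has finitely many actions, so for large $k$ its $k$-conserving policies are exactly its Blackwell optimal ones.

For $k\ge0$, $K\ge1$ and a sequence $s$, define

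$$E^k_n(s)=\sum_{t\le n}\big\{(s_t^{(k+1)})^-+|s_t^{(k+2)}|\big\},\qquad F^k_n(s,K)=E^k_n(s)+\sum_{t\le n}\sum_{j=0}^k\big(K|s_t^{(j+1)}|-s_t^{(j)}\big)^+ .$$

Both are subadditive and positively homogeneous in $s$. For $n\ge1$,

$$E_n^k(m)\ge1\quad\text{and}\quad E^k_n(m)\ge|m_n^{(k+1)}|.\tag{5}$$

The first lemma builds a model in which a fixed fraction of $F_n^k(m,K)$ can be collected as reward in (2), although this reward is negligible under discounting.

LEMMA 1. *Let $k\ge0$, $K\ge1$ and $\varepsilon>0$. There is a deterministic model with $g\equiv0$ and the following property. For $y_0=0$, any $\{\alpha_n\}$ and any $n\ge1$, if $\Gamma_n$ contains a $k$-conserving policy, then $F^k_n(m,K)\le\varepsilon m_n^{(k)}$.*

PROOF. Put $\ell=2k+3$, and let $R(z)=\sum_{s<\ell}R_sz^s$ be a polynomial. By a *path* from $i$ to $i'$ with polynomial $R$ we mean an action in $i$ that starts $\ell$ forced transitions. They pass through new states, pay $R_0,\ldots,R_{\ell-1}$ and end in $i'$.

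The discounted reward along the path is $R(\alpha)$. In (2) the action has the value $\sum_sR_sm_{n-s}+x_{n-\ell}(i')$, where $x_t(i')=0$ for $t\le0$. For $R=(1-z)^j$ the sum equals $m_n^{(j)}$.

State 0 is absorbing and pays nothing. In state 1 one may stay for one step without reward, or take a path back to 1 with any of the polynomials
$$\pm K(1-z)^{j+1}-(1-z)^j\quad(0\le j\le k),\qquad -(1-z)^{k+1},\qquad \pm(1-z)^{k+2}.$$
State 2 has all the actions of state 1, with the same rewards and successor states. It also has an *exit*, which is a path to 0 with polynomial $\varepsilon\ell^{-2}(1-z)^k$.

For $\alpha$ near 1, each polynomial at state 1 is at most $(1-\alpha)^{k+2}$. Thus $0\le V_\alpha(1)\le(1-\alpha)^{k+1}$ and $V_\alpha(2)=\varepsilon\ell^{-2}(1-\alpha)^k$ near $\alpha=1$. It follows that $g\equiv0$ and that the exit is the only $k$-conserving action in state 2. The exit attains the maximum in (2) only if
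$$\varepsilon\ell^{-2}m_n^{(k)}\ge x_n(1).$$

The option of staying makes $x_t(1)$ nondecreasing in $t$. The index $t$ contributes $k+3\le\ell$ terms to $F_n^k(m,K)$. Each of them is either zero or the weighted reward of a path from 1 to 1 begun at stage $t$. So each is at most $x_t(1)-x_{t-\ell}(1)$. Summing over $t\le n$ gives $F_n^k(m,K)\le\ell^2x_n(1)$, and the lemma follows. ∎

THEOREM 1. *Let $k\ge0$, and let $\mathcal N$ be an infinite set of positive integers. The following are equivalent.*

*(a) In every model and for every $y_0$, all policies in $\Gamma_n$ are $k$-conserving for all large $n\in\mathcal N$.*

*(b) In every deterministic model with $g\equiv0$ and $y_0=0$, the set $\Gamma_n$ contains a $k$-conserving policy for all large $n\in\mathcal N$.*

*(c) As $n\to\infty$ in $\mathcal N$, $m_n^{(k)}$ is eventually positive and $F^k_n(m,K)=o(m_n^{(k)})$ for each $K\ge1$.*

*When they hold, we have in every model*

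$$x_n=\sum_{j=-1}^km_n^{(j)}u_j+o(m_n^{(k)})\qquad\text{as }n\to\infty\text{ in }\mathcal N.\tag{6}$$

*Statements (a) and (b) with "Blackwell optimal" in place of "$k$-conserving" are each equivalent to (c) holding for all $k$.*

PROOF. Clearly (a) implies (b), and (b) implies (c) by Lemma 1 and (5). The last assertion follows from the rest and the observation after (4). So assume (c), and fix a model and $y_0$.

Choose $C>0$ to bound $\|u_{k+1}\|$ and all $|\psi_j(i,a)|$ with $j\le k+1$. Choose $\eta\in(0,C]$ so that every first nonzero coefficient is at most $-\eta$. Put $K=1+2C/\eta$ and
$$e_t=(m_t^{(k+1)})^-+|m_t^{(k+2)}|,\qquad d_t=\sum_{j=-1}^k\big(K|m_t^{(j+1)}|-m_t^{(j)}\big)^+,\qquad W_n=\sum_{t\le n}(d_t+e_t).$$

We first estimate the term $\varphi_t=(Km_t-m_t^{(-1)})^+$, which does not occur in $F_n^k$. Let $\theta_t=(2K|m_t^{(1)}|-m_t)^+$. If $\varphi_t>0$, then
$$\varphi_t-\varphi_{t-1}\le Km_t^{(1)}-m_t\le\tfrac12(\theta_t-m_t)\le\tfrac12(\theta_t-\varphi_t/K).$$
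The inequality between the outer members also holds if $\varphi_t=0$. Summation gives $\sum_{t\le n}\varphi_t\le K\sum_{t\le n}\theta_t$. Therefore, along $\mathcal N$,

$$1\le W_n\le F_n^k(m,K)+KF_n^k(m,2K)=o(m_n^{(k)}).\tag{7}$$

Now let $z_t=\sum_{j=-1}^{k+1}m_t^{(j)}u_j$, so that $z_0=0$. Using (3) and $m^{(j)}_{t-1}=m_t^{(j)}-m_t^{(j+1)}$, we find

$$\Delta_t(i,a):=m_tr(i,a)+p(i,a)z_{t-1}-z_t(i)=\sum_{j=-1}^{k+1}m_t^{(j)}\psi_j(i,a)-m_t^{(k+2)}p(i,a)u_{k+1}.$$

If $a$ is $k$-conserving, then $\psi_{k+1}(i,a)\le0$, so $\Delta_t(i,a)\le Ce_t$. For an action of a Blackwell optimal policy we also have $\Delta_t(i,a)\ge-Ce_t$.

Suppose that $a$ is not $k$-conserving, and let $q\le k$ be the index of its first nonzero coefficient. Put
$$X=\sum_{j=q+1}^{k+1}|m_t^{(j)}|,\qquad Y=m_t^{(q)}+d_t.$$
The terms $j=q,\ldots,k$ of $d_t$ show that $KX\le Y+X$. Thus $Y\ge(K-1)X\ge X$. It follows that $Y\ge(m_t^{(k)})^+$, both for $q<k$ and for $q=k$. Moreover,
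$$\sum_{j=q}^{k+1}m_t^{(j)}\psi_j(i,a)\le-\eta Y+Cd_t+CX\le-\tfrac12\eta Y+Cd_t .$$
Hence

$$\Delta_t(i,a)\le-\tfrac12\eta\,(m_t^{(k)})^++C(d_t+e_t).\tag{8}$$

Together these estimates give $|\max_a\Delta_t(i,a)|\le C(d_t+e_t)$ for all $t$ and $i$. By (2),
$$x_t(i)-z_t(i)=\max_a\{\Delta_t(i,a)+p(i,a)(x_{t-1}-z_{t-1})\}.$$
So $\|x_t-z_t\|\le\|y_0\|+CW_t$ for all $t$. With (5) and (7), this proves (6).

Finally, if an action that is not $k$-conserving attains the maximum at stage $n$, then (8) yields $\eta m_n^{(k)}\le4(\|y_0\|+CW_n)$. By (7) this happens for only finitely many $n\in\mathcal N$. ∎

For the set of all iterations the condition takes a simpler form.

THEOREM 2. *(a) If $\mathcal N$ is the set of all positive integers, condition (c) of Theorem 1 is equivalent to*

$$m_n^{(k)}>0\text{ for large }n,\quad\text{and}\quad E_n^k(m)=o(m_n^{(k)}).\tag{$H_k$}$$

*(b) $(H_0)$ is equivalent to the conditions (ii)–(iv).*

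*(c) The policies in $\Gamma_n$ are Blackwell optimal for all large $n$, in every model and for every $y_0$, if and only if for each $k\ge0$ the sequence $m^{(k)}$ is eventually positive and $m_n^{(k+1)}=o(m_n^{(k)})$.*

PROOF. (a) Necessity is clear, since $E_n^k\le F_n^k$. Assume $(H_k)$. By (5),

$$m_n^{(j)}\to\infty\quad\text{and}\quad m_n^{(j+1)}=o(m_n^{(j)})\tag{9}$$

for $j=k$. Summation carries (9) from $j$ to $j-1$, so it holds for $0\le j\le k$. Thus $F_n^k(m,K)-E_n^k(m)$ is eventually constant, and condition (c) follows.

(b) Since $m^{(1)}\ge0$, condition $(H_0)$ says that $\sum_{t\le n}|m_t^{(2)}|=o(m_n)$. By (9) it implies (ii) and (iii). For $t\ge3$,
$$m_t^{(2)}=(1-\alpha_t)m_t^{(1)}-(\alpha_t-\alpha_{t-1})m_{t-1}.$$
Under (ii) and (iii), the sum over $t\le n$ of the nonnegative first terms is $o(m_n)$. As $m_{t-1}/m_n=\alpha_t\cdots\alpha_n$, condition $(H_0)$ is then equivalent to (iv).

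(c) Necessity follows from Theorem 1 and (9). Conversely, assume the stated condition. Each $m^{(k+1)}$ is then eventually positive and increasing, so $m_n^{(k)}\to\infty$. Also $E_n^k(m)=m_n^{(k+1)}+O(1)$. So $(H_k)$ holds for all $k$. ∎

REMARK 1. Suppose that $(H_1)$ holds and $g$ is constant. We have $y_n-\alpha_ny_{n-1}=(x_n-x_{n-1})/m_n$. With $\operatorname{sp}(h)=\max h-\min h$, relations (6) and (9) therefore give

$$U_n-L_n=(1-\alpha_n)(\operatorname{sp}(h)+o(1)).\tag{10}$$

REMARK 2. Let $\alpha_n=1-n^{-b}$ for $n\ge2$, where $0<b<1$. Then $m_n^{(k)}=\rho_k(n)m_n$ for $n>k$, where $\rho_0=1$ and
$$\rho_{k+1}(x)=\int_0^1\rho_k'(x-\tau)\,d\tau+x^{-b}\rho_k(x-1).$$
By induction on $k$, the $q$th derivative of $\rho_k$ is $O(x^{-kb-q})$ for every $q\ge0$. Since $b<1$, the integral is $o(x^{-(k+1)b})$, and a second induction gives $\rho_k(x)\sim x^{-kb}$. By Theorem 2(c), these sequences eventually yield only Blackwell optimal policies.

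REMARK 3. Slow convergence of $\alpha_n$ is not enough. Put $T_n=1/(1-\alpha_n)$. Under $(H_2)$ we have $T_n\to\infty$ and, for large $n$,
$$T_n=1+m_{n-1}/m_n^{(1)}<1+T_{n-1}.$$
This is impossible if the $T_n$ are integers. So for any integers $T_n\to\infty$, however slowly they grow, there is a model in which $\Gamma_n$ contains no 2-discount optimal policy for infinitely many $n$.

**3. A bound on the number of successful iterations.** For a given model and $y_0$, let $G_k(n)$ be the number of $t\le n$ for which $\Gamma_t$ contains a $k$-discount optimal policy. Put $\mu_n=\max_{t\le n}m_t^{(1)}$, so that $\mu_n\ge1$.

THEOREM 3. *For each $k\ge1$ there are a deterministic model with $g\equiv0$, an initial function $y_0$ and a constant $C_k$ such that*
$$G_k(n)\le C_k\,\mu_n^{1/k}$$
*for all $n\ge1$ and every sequence $\{\alpha_n\}$ in $(0,1]$. In particular, suppose that $\limsup n(1-\alpha_n)\le c$. Then $G_k(n)\le n^{(c-1)/k+o(1)}$ if $c\ge1$, and $G_k(n)$ is bounded if $c<1$.*

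PROOF. Take the model of Lemma 1 with $K=1$ and $\varepsilon=1/2$, and recall that $\ell=2k+3$ is odd. Add two states $b_0$ and $b_1$ that lead to each other without reward. For $s=0,1$ add a state $v_s$ with two actions. The first moves to $b_s$ without reward. The second is a path back to $v_s$ with polynomial $-(1-z)^{k+1}$. Let $y_0$ be 1 in $b_0$ and 0 elsewhere. We still have $g\equiv0$.

Call $t$ *successful* if $t>\ell$ and $\Gamma_t$ contains a $k$-discount optimal policy. Put
$$Q_t=\sum_{\tau\le t}(m_\tau^{(k+1)})^+,\qquad D_t=\sum_{\tau\le t}(m_\tau^{(k+1)})^- .$$
Both sequences are nondecreasing, and $m^{(k)}=Q-D$. We claim that every successful $t$ satisfies

$$D_t\le Q_t/3\qquad\text{and}\qquad Q_t-Q_{t-1}\ge1.\tag{11}$$

By (4) and Lemma 1 we have $D_t\le(Q_t-D_t)/2$, which is the first inequality.

For the second, note that $V_\alpha(v_s)=0$. A stationary policy that takes the path in $v_s$ earns there
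$$-\frac{(1-\alpha)^{k+1}}{1-\alpha^\ell}\sim-\frac{(1-\alpha)^k}{\ell},$$
so it is not $k$-discount optimal. At a successful $t$, the move to $b_s$ must therefore attain the maximum in $v_s$ for both $s$.

Now $x_\tau(b_s)$ is 1 if $\tau\equiv s\pmod 2$ and 0 otherwise. Choose $s\equiv t\pmod2$. The move has the value $x_{t-1}(b_s)=0$, whereas the path has the value
$$-m_t^{(k+1)}+x_{t-\ell}(v_s)\ \ge\ -m_t^{(k+1)}+x_{t-\ell-1}(b_s)\ =\ 1-m_t^{(k+1)}.$$
Thus $m_t^{(k+1)}\ge1$, and (11) is proved.

Fix $n$. For $j\ge0$ let $J_j$ be the set of successful $t\le n$ with $2^j\le Q_t<2^{j+1}$. By the second part of (11), these sets cover all successful $t\le n$, and

$$|J_j|\le2^j.\tag{12}$$

Suppose that $J_j$ is nonempty, with least element $t'$ and greatest element $t''$. By the first part of (11),

$$m_t^{(k)}\ge Q_{t'}-D_{t''}\ge2^j/3\qquad\text{for all }t'\le t\le t''.\tag{13}$$

This holds also for the unsuccessful $t$ in the interval. If $k=1$, then (13) gives $2^j\le3\mu_n$, and (12) gives $G_1(n)\le\ell+6\mu_n$.

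Let $k\ge2$, and put $w=1+\lfloor(t''-t')/(k-1)\rfloor$, so that $|J_j|\le(k-1)w$. Reading $z$ as the backward shift, apply the identity
$$(1-z^w)^{k-1}=(1+z+\cdots+z^{w-1})^{k-1}(1-z)^{k-1}$$
to the sequence $m^{(1)}$ at the index $t''$. The left side is at most $2^{k-1}\mu_n$. The right side is a sum of $w^{k-1}$ terms $m_t^{(k)}$ with $t'\le t\le t''$. So (13) yields

$$|J_j|\le2(k-1)\,(3\mu_n2^{-j})^{1/(k-1)}.\tag{14}$$

Use (12) when $2^j\le\mu_n^{1/k}$ and (14) otherwise. Each of the two resulting geometric series is at most $\mu_n^{1/k}$ times a constant that depends only on $k$. Adding the first $\ell$ iterations proves the bound.

Finally, $\limsup n(1-\alpha_n)\le c$ implies $m_n\le n^{c+o(1)}$, and hence $m_n^{(1)}\le n^{c-1+o(1)}$. This gives the last assertions. ∎

A Blackwell optimal policy is $k$-discount optimal for all $k$. So for any finite $c$ and any $\delta>0$ there are a model and a $y_0$ for which every sequence with $\limsup n(1-\alpha_n)\le c$ yields a Blackwell optimal policy at only $O(n^\delta)$ of the first $n$ iterations.

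REMARK 4. If only sequences with $\alpha_n\ge1/2$ for $n\ge2$ are admitted, Theorem 3 also holds with $y_0=0$. Give $b_1$ a second action that returns to $b_1$ in two steps, with rewards $1$ and $-2$. In (2) it earns $m_1\ge1$ at $n=1$, and it gives no improvement for $n\ge2$. Thus, for $\tau\ge1$, $x_\tau(b_s)$ is $m_1$ if $\tau\equiv s\pmod 2$ and 0 otherwise. Also $V_\alpha(b_s)=0$ for $\alpha\ge1/2$. The proof now applies to $t>\ell+1$.

For Bather's choice $\alpha_n=1-1/n$ $(n\ge2)$ the numbers $\mu_n$ are bounded. In the model with $k=1$, this choice therefore yields a 1-discount optimal policy only finitely often. So the range $b<1$ in Remark 2 cannot be extended to $b=1$.

**4. Sequences that attain the bound.** We start from the factors $n/(n+c)$, whose weights are $\beta_n=\binom{n+c}{n}$ for $n\ge1$. For $n>j$, the number $\beta_n^{(j)}$ is the coefficient of $z^n$ in $(1-z)^{j-c-1}$. Hence $\beta_n^{(j)}=O(n^{c-j})$. If $j<c+1$, it is asymptotic to a positive multiple of $n^{c-j}$. If $j\ge c+1$, the sequence $\beta^{(j)}$ is absolutely summable, being eventually zero when $j=c+1$. For integers $\kappa\ge0$ it follows that

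$$\beta\text{ satisfies }(H_\kappa)\text{ if }\kappa<c,\qquad\quad\sup_nF_n^\kappa(\beta,K)<\infty\text{ if }\kappa\ge c.\tag{15}$$

So for $c>k+1$ these factors yield only $k$-discount optimal policies for large $n$. The next theorem treats the range $1<c\le k+1$. In it, $\infty$-discount optimal means Blackwell optimal.

THEOREM 4. *Let $c>1$, let $k$ be an integer with $k\ge c-1$ or let $k=\infty$, and let $\varepsilon_n>0$ tend to zero. There are a sequence $\{\alpha_n\}$ and an infinite set $\mathcal N$ with the following properties.*

*(a) Conditions (i)–(iv) hold, $n(1-\alpha_n)\to c$, and $\mu_n$ is asymptotic to a positive multiple of $n^{c-1}$. In every model with constant $g$ we have $n(U_n-L_n)\to c\operatorname{sp}(h)$.*

*(b) In every model and for every $y_0$, all policies in $\Gamma_n$ are $k$-discount optimal for all large $n\in\mathcal N$.*

*(c) For infinitely many $n$, the set $\mathcal N\cap[1,n]$ has at least $\varepsilon_nn^{(c-1)/k}$ elements if $k<\infty$, and at least $n^{\varepsilon_n}$ elements if $k=\infty$.*

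PROOF. We add to $\beta$ a series of widely separated perturbations $\sigma_1,\sigma_2,\ldots$, each a multiple of a discrete B-spline. Write $\|s\|_1=\sum_t|s_t|$.

For integers $p\ge4$ and $w\ge2$, let $B_t$ be the coefficient of $z^t$ in $(1+z+\cdots+z^{w-1})^p$. This sequence starts at $t=0$. For $j\le p$, the generating function of $B^{(j)}$ is $(1-z^w)^j(1+\cdots+z^{w-1})^{p-j}$. Hence

$$\|B^{(2)}\|_1\le4w^{p-2},\qquad B_t^{(j)}=\binom{t+p-1-j}{p-1-j}\quad(0\le t<w,\ 0\le j<p),\tag{16}$$

and $B_t^{(p)}=\delta_{t0}$ for $0\le t<w$. For these $t$ and for $0\le j\le p-2$ we obtain

$$t+1\le B_t^{(j)}\le(t+1)^p,\qquad B_t^{(j+1)}\le\frac p{t+p}\,B_t^{(j)}.\tag{17}$$

Put $k_\nu=k$ if $k<\infty$, and $k_\nu=\lceil c\rceil+\nu$ otherwise. Let $p_\nu=k_\nu+3$. Having chosen $\sigma_1,\ldots,\sigma_{\nu-1}$, put
$$\omega_\nu=\nu\,(1+\|\sigma_1\|_1+\cdots+\|\sigma_{\nu-1}\|_1).$$
For an integer $N_\nu\ge2$, let $w_\nu$ be the largest integer with

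$$\omega_\nu w_\nu^{k_\nu}\le2^{-\nu-3}\beta^{(1)}_{N_\nu}.\tag{18}$$

As a function of $N_\nu$, the number $w_\nu$ is asymptotic to a positive multiple of $N_\nu^{(c-1)/k_\nu}$. Also $w_\nu\le N_\nu$, because $c-1\le k_\nu$ gives $\beta_N^{(1)}\le(N+1)^{k_\nu}$ for $N\ge2$. We can therefore take $N_\nu$ so large that the following three requirements are met.

1. $N_\nu-p_\nu$ lies beyond the supports of the earlier perturbations.
2. $w_\nu\ge\nu(\nu p_\nu+1)^{p_\nu+2}$.
3. $\lfloor w_\nu/2\rfloor$ is at least the number required in (c) for $n=2N_\nu$.

With $B$ formed from $p_\nu$ and $w_\nu$, define
$$\sigma_{\nu,n}=\frac{\omega_\nu}{w_\nu}B_{n-N_\nu},\qquad m=\beta+\sum_\nu\sigma_\nu,\qquad\mathcal N=\bigcup_\nu\{N_\nu+t:\ w_\nu/2\le t<w_\nu\}.$$
Part (c) holds by the third requirement.

To prove (a), put $Z_n=\sum_{\nu:N_\nu\le n}\|\sigma_\nu^{(2)}\|_1$. By (16) and (18), the $\nu$th term is at most $2^{-\nu-1}\beta^{(1)}_{N_\nu}$. Since $\beta_n^{(1)}$ increases to infinity for $n\ge2$, we have $Z_n\le\beta_n^{(1)}/2$. By dominated convergence, $Z_n=o(\beta_n^{(1)})$. Furthermore,
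$$|m_n^{(1)}-\beta_n^{(1)}|\le Z_n,\qquad E_n^1(m)\le E_n^1(\beta)+3Z_n.$$

The first inequality shows that $m$ is strictly increasing, and $m_1=1+c$. So $m$ is the weight sequence of the factors $\alpha_1=1/m_1$ and $\alpha_n=m_{n-1}/m_n$, all of which lie in $(0,1)$. The same inequality gives $\mu_n\sim m_n^{(1)}\sim\beta_n^{(1)}$ and $m_n\sim\beta_n$, whence $n(1-\alpha_n)\to c$.

The second inequality and (15) give $(H_1)$. A 1-conserving action is 0-conserving, so Theorems 1 and 2 yield (ii)–(iv). The assertion about $U_n-L_n$ follows from (10).

To prove (b), let $\kappa=k+1$ if $k<\infty$, and let $\kappa$ be any integer $\ge c$ otherwise. It suffices to verify condition (c) of Theorem 1 at order $\kappa$. Fix $K$, and take $\nu$ so large that $\nu\ge K$ and $\kappa+2\le p_\nu$. Write $p=p_\nu$, $w=w_\nu$ and $\omega=\omega_\nu$, and let $n=N_\nu+t$ with $w/2\le t<w$.

By (17), $\sigma^{(\kappa)}_{\nu,n}\ge\omega/2\ge\nu/2$. The other perturbations contribute nothing to $m_n^{(\kappa)}$, and $\beta^{(\kappa)}$ is bounded. Thus $m_n^{(\kappa)}\sim\sigma_{\nu,n}^{(\kappa)}$ along $\mathcal N$.

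We bound $F_n^\kappa(m,K)$ by subadditivity. By (15), $\beta$ contributes $O(1)$. The earlier perturbations contribute $O(\omega/\nu)$, since $F_n^\kappa(s,K)\le C\|s\|_1$ with $C$ depending only on $\kappa$ and $K$. The later ones contribute nothing.

It remains to consider $\sigma_\nu$. For $0\le\tau\le t$, the numbers $B_\tau^{(\kappa+1)}$ and $B_\tau^{(\kappa+2)}$ are nonnegative. So by (17),
$$E_n^\kappa(\sigma_\nu)=\sigma_{\nu,n}^{(\kappa+1)}\le(2p/w)\,\sigma_{\nu,n}^{(\kappa)}\le(2/\nu)\,\sigma_{\nu,n}^{(\kappa)}.$$
Again by (17), the terms $(KB_\tau^{(j+1)}-B_\tau^{(j)})^+$ with $j\le\kappa$ vanish for $Kp\le\tau\le t$. At most $p(Kp+1)$ terms remain, each at most $K(Kp+1)^p$. By the second requirement, their contribution is at most
$$(\omega/w)(Kp+1)^{p+2}\le\omega/\nu.$$

Altogether $F_n^\kappa(m,K)=O(m_n^{(\kappa)}/\nu)$, which proves (b). ∎

REMARK 5. Theorem 4 shows that the bound $C_k\mu_n^{1/k}$ of Theorem 3 cannot be improved by any prescribed factor tending to zero, whatever model is used. Likewise, for each $c>1$, the bounds $O(n^\delta)$ for Blackwell optimality cannot be replaced by any one function $n^{o(1)}$. This sharpness is along a subsequence of $n$. We have not determined the largest number of successful iterations that can be maintained for all $n$ simultaneously.
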